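# Fuzzy Histograms: A Short Proof of the Asymptotic Error Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waltman, Kaymak, and van den Berg derived the asymptotically optimal integrated mean squared error of a fuzzy histogram with a uniform partitioning. We give a short proof of their theorem, including its $O(n^{-1})$ remainder, from one elementary inequality for Riemann sums. The regularity that the original derivation uses tacitly is made explicit. If $k\in\{1,2\}$ is the order of the bias, we assume that the membership function has $2k+1$ finite moments, that the density $f$ has a continuous, square integrable $k$th derivative, and that $f$ and $(f^{(k)})^2$ have bounded variation.

**Keywords:** Fuzzy histogram, Density estimation, Integrated mean squared error, Riemann sum.

## 1 Introduction

A fuzzy histogram (FH) shares each observation among overlapping bins. For univariate FHs with a uniform partitioning, Waltman, Kaymak, and van den Berg [9] found that the optimal integrated mean squared error (IMSE) is of order $n^{-2/3}$ or $n^{-4/5}$, depending on the membership function, and they determined the constants. Their derivation uses infinite Taylor series and approximates sums by integrals, without bounding the neglected terms. Here we prove their theorem under moment and bounded variation conditions on which that derivation already relies. The bias and the variance are both reduced to averages of Riemann sums, and a single inequality handles these sums. No higher-order terms arise, and the two rates are obtained together.

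Section 2 defines the estimator and writes it in kernel form. Section 3 contains the theorem, its proof, and an account of the assumptions. In Section 4, the proof is compared with earlier work.

## 2 Fuzzy Histograms

Integrals without limits are taken over $\mathbb R$, and sums without limits over $\mathbb Z$. Fix a Borel measurable membership function $\mu:\mathbb R\to[0,1]$ with

$$\sum_i\mu(x+i)=1\quad\text{for all }x,\qquad \int x\mu(x)\,dx=0. \tag{1}$$

Integrating the first condition over a unit interval shows that $\mu$ is a probability density function (pdf). For $h>0$, the functions $\mu_i(x)=\mu(x/h-i)$ form a uniform partitioning. Given independent observations $x_1,\dots,x_n$ with pdf $f$, the FH is

$$\hat f(x)=\frac1h\sum_i p_i\,\mu_i(x),\qquad p_i=\frac1n\sum_{j=1}^n\mu_i(x_j). \tag{2}$$

It is a mixture of the pdfs $\mu_i/h$ and is therefore itself a pdf.

As in [9], we regard $\hat f$ as a kernel estimator whose kernel varies with $x$. With

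$$K_u(w)=\sum_i\mu(u-i)\,\mu(u-i+w), \tag{3}$$

equation (2) becomes

$$\hat f(x)=\frac1{nh}\sum_{j=1}^nK_{x/h}\Big(\frac{x_j-x}{h}\Big). \tag{4}$$

Each $K_u$ is a mixture of translates of $\mu$, so it is a pdf bounded by 1. Moreover, $K_{u+1}=K_u$.

## 3 Statistical Analysis

The IMSE, $\int \mathrm E(\hat f(x)-f(x))^2dx$, splits into the integrated squared bias and the integrated variance,

$$\mathrm{ISB}=\int\big(\mathrm E\hat f(x)-f(x)\big)^2dx,\qquad \mathrm{IV}=\int\operatorname{Var}\hat f(x)\,dx.$$

Following [9], $\mathrm{IMSE}^*$ is the IMSE at the value of $h$ that minimizes the sum of the leading terms of the ISB and the IV. We write $R(\phi)=\int\phi(x)^2dx$, and $\mathrm{TV}(\phi)$ for the total variation of $\phi$ on $\mathbb R$. The constants of [9] are

$$\alpha=\int_{-1/2}^{1/2}\Big(\sum_i(u-i)\mu(u-i)\Big)^2du, \tag{5}$$

$$\beta=\int_{-1/2}^{1/2}\Big(\int w^2\mu(w)\,dw+\sum_i(u-i)^2\mu(u-i)\Big)^2du, \tag{6}$$

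$$\gamma=\int_{-1/2}^{1/2}\int\Big(\sum_i\mu(u-i)\mu(w-i)\Big)^2dw\,du. \tag{7}$$

**Theorem 1** *Let $\mu$ satisfy (1). Put $k=1$ if $\alpha>0$ and $k=2$ if $\alpha=0$, and assume that*

*(A1) $\int|x|^{2k+1}\mu(x)\,dx$ is finite;*

*(A2) $f$ is $k$ times continuously differentiable, and $R(f^{(k)})$, $\mathrm{TV}(f)$, and $\mathrm{TV}\big((f^{(k)})^2\big)$ are finite.*

*Then, for $\alpha>0$,*

$$\mathrm{IMSE}^*=3\Big(\frac\alpha4R(f')\Big)^{1/3}\gamma^{2/3}n^{-2/3}+O(n^{-1}), \tag{8}$$

*and, for $\alpha=0$,*

$$\mathrm{IMSE}^*=\frac54\big(\beta R(f'')\big)^{1/5}\gamma^{4/5}n^{-4/5}+O(n^{-1}). \tag{9}$$

Paragraph 3.1 introduces some notation and the inequality. The inequality is applied to the ISB in Paragraph 3.2 and to the IV in Paragraph 3.3, and Paragraph 3.4 completes the proof.

### 3.1 Averages of Riemann Sums

Let $\mathrm E_u$ denote expectation over independent variables $W$ and $W'$ with pdf $K_u$. When the subscript is omitted, $u$ is replaced by a variable $U$ that is uniform on $[-\frac12,\frac12]$, and we average over $U$ as well.

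By (3), for given $u$ the variable $W$ is distributed as $Y-Z$, where $Y$ has pdf $\mu$ and, independently, $Z=u-i$ with probability $\mu(u-i)$. After averaging over $U$, the variable $Z$ also has pdf $\mu$. Hence (A1) gives $\mathrm E|W|^{2k+1}<\infty$.

Since $\mathrm EY=0$, the expressions that are squared in (5) and (6) are $-\mathrm E_uW$ and $\mathrm E_uW^2$ for almost all $u$. The inner integral in (7) is $R(K_u)$. Therefore

$$\alpha=\mathrm E(WW'),\qquad\beta=\mathrm E\big((WW')^2\big),\qquad\gamma=\mathrm EK_U(W). \tag{10}$$

In particular, $\beta>0$ and $0<\gamma\le1$.

Because $K_u$ has period 1 in $u$, the substitution $x=h(u+j)$ gives

$$\int\mathrm E_{x/h}F(x,W,W')\,dx=\mathrm E\Big[h\sum_jF\big(h(U+j),W,W'\big)\Big]. \tag{11}$$

By Fubini's theorem, this holds for every measurable $F$ that is nonnegative or for which the right side is finite with $|F|$ in place of $F$. The sums that we obtain from (11) are estimated as follows.

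**Lemma 1** *Let $g$ be continuous, with $R(g)$ and $\mathrm{TV}(g^2)$ finite. Let $a\in\mathbb R$, $h>0$, and $r\ge0$. If $s_j$ and $t_j$ lie within $rh$ of $a+jh$ for every $j\in\mathbb Z$, then*

$$\Big|h\sum_jg(s_j)g(t_j)-R(g)\Big|\le4(r+1)\,h\,\mathrm{TV}(g^2), \tag{12}$$

*and the series converges absolutely.*

*Proof.* Let $I_j$ be the closed interval with center $a+jh$ and length $(2r+1)h$, and let $d_j=\max_{I_j}g^2-\min_{I_j}g^2$. Then

$$|g(s_j)g(t_j)-g(x)^2|\le2d_j\qquad\text{for all }x\in I_j.$$

Indeed, if $g$ has no zero in $I_j$, both terms lie between $\min_{I_j}g^2$ and $\max_{I_j}g^2$. If $g$ has a zero there, both are at most $d_j$ in absolute value.

Integrate this inequality over the cell of length $h$ centered at $a+jh$, and sum over $j$. This bounds the left side of (12) by $2h\sum_jd_j$. According to the residue of $j$ modulo $\lceil2r+1\rceil$, the intervals $I_j$ fall into at most $2r+2$ families of nonoverlapping intervals. Hence $\sum_jd_j\le(2r+2)\mathrm{TV}(g^2)$, which proves both claims. ∎

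### 3.2 Integrated Squared Bias

Put $g=f^{(k)}$. By Taylor's theorem with the Lagrange remainder,

$$D(x,w):=f(x+hw)-\sum_{l=0}^{k-1}\frac{(hw)^l}{l!}f^{(l)}(x)=\frac{(hw)^k}{k!}\,g(s)$$

for some $s$ within $h|w|$ of $x$. From (4) we have $\mathrm E\hat f(x)=\mathrm E_{x/h}f(x+hW)$. If $k=2$, then $\alpha=0$, so $\mathrm E_uW=0$ for almost all $u$. For both values of $k$, the bias thus equals $\mathrm E_{x/h}D(x,W)$ for almost all $x$. Its square is $\mathrm E_{x/h}[D(x,W)D(x,W')]$, and (11) gives

$$\mathrm{ISB}=\mathrm ES,\qquad S=h\sum_jD\big(h(U+j),W\big)\,D\big(h(U+j),W'\big). \tag{13}$$

Let $M=\max(|W|,|W'|)$. The $j$th product in $S$ is $h^{2k}(WW')^kg(s_j)g(t_j)/(k!)^2$, with $s_j$ and $t_j$ within $Mh$ of $hU+jh$. Lemma 1 therefore yields

$$\Big|S-\frac{h^{2k}(WW')^k}{(k!)^2}R(g)\Big|\le4M^{2k}(M+1)\,\mathrm{TV}(g^2)\,h^{2k+1}. \tag{14}$$

The right side has a finite expectation, since $\mathrm E|W|^{2k+1}<\infty$. The same estimate with $|g|$ and $|WW'|$ in place of $g$ and $WW'$ justifies the use of (11) in (13).

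Taking expectations in (14) and using (10), we obtain

$$|\mathrm{ISB}-Ah^{2k}|\le Ch^{2k+1}, \tag{15}$$

where $C=4\,\mathrm{TV}(g^2)\,\mathrm E[M^{2k}(M+1)]$ and

$$A=\alpha R(f')\ \text{ if }k=1,\qquad A=\tfrac14\beta R(f'')\ \text{ if }k=2.$$

### 3.3 Integrated Variance

The $n$ terms in (4) are independent and identically distributed, so

$$n\operatorname{Var}\hat f(x)=\frac1h\,\mathrm E_{x/h}\big[K_{x/h}(W)f(x+hW)\big]-\big(\mathrm E\hat f(x)\big)^2.$$

Integration by means of (11) gives

$$n\,\mathrm{IV}=\frac1h\,\mathrm E\Big[K_U(W)\;h\sum_jf\big(h(U+W+j)\big)\Big]-R(\mathrm E\hat f). \tag{16}$$

By Lemma 1 with $g=\sqrt f$ and $r=0$, the Riemann sum in (16) is within $4h\,\mathrm{TV}(f)$ of 1. By (10), the first term is then within $4\,\mathrm{TV}(f)$ of $\gamma/h$. The function $\mathrm E\hat f$ is a pdf bounded by $\sup f$, and $\inf f=0$. Hence $R(\mathrm E\hat f)\le\sup f\le\mathrm{TV}(f)$, and

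$$\Big|\mathrm{IV}-\frac\gamma{nh}\Big|\le\frac{5\,\mathrm{TV}(f)}n. \tag{17}$$

### 3.4 Asymptotically Optimal Integrated Mean Squared Error

Adding (15) and (17) shows that, for every $h>0$ and $n\ge1$,

$$\Big|\mathrm{IMSE}-Ah^{2k}-\frac\gamma{nh}\Big|\le Ch^{2k+1}+\frac{5\,\mathrm{TV}(f)}n. \tag{18}$$

A pdf on $\mathbb R$ is not a polynomial, so $R(f^{(k)})>0$ and $A>0$. The sum $Ah^{2k}+\gamma/(nh)$ is smallest when $h^{2k+1}=\gamma/(2kAn)$. At this value of $h$, the right side of (18) is a constant multiple of $1/n$. Consequently,

$$\mathrm{IMSE}^*=(2k+1)\,A^{1/(2k+1)}\Big(\frac\gamma{2kn}\Big)^{2k/(2k+1)}+O(n^{-1}).$$

This is (8) for $k=1$ and (9) for $k=2$, which proves Theorem 1. ∎

### 3.5 The Regularity Conditions

The statement in [9] lists no regularity conditions, although $R(f^{(k)})$ must exist and be finite for (8) and (9) to make sense. The rest of (A1) and (A2) is also implicit in the derivation given there.

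First, that derivation expands $f$ in a Taylor series and integrates every term against the kernel. This presupposes all derivatives of $f$ and all moments of $\mu$.

Second, for $\phi=f$ and $\phi=(f^{(k)})^2$, it replaces $h\sum_j\phi(h\eta_j)$ by $\int\phi+O(h)$, knowing only that $|\eta_j-j|<\frac12$. For a continuous integrable $\phi$, such a bound holds for all choices of the $\eta_j$ only if $\mathrm{TV}(\phi)$ is finite. To see this, suppose that the error is always at most $ch$. Place the points near the maxima of $\phi$ on the cells, then near the minima, and subtract. The oscillations of $\phi$ on the cells are seen to sum to at most $2c$, and letting $h\to0$ gives $\mathrm{TV}(\phi)\le2c$.

The conditions are easy to check. Every $\mu$ with bounded support satisfies (A1), and $\mu$ need not be continuous or symmetric. By the Cauchy–Schwarz inequality, (A2) holds whenever $f$ has $k+1$ continuous derivatives and $\int|f'|$, $R(f^{(k)})$, and $R(f^{(k+1)})$ are finite. Examples are finite normal mixtures and Student densities.

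## 4 Discussion

The closest earlier work is [9]. The result itself, the kernel form (4), the division of the line into cells, and the final minimization all come from that paper. The simplification lies in the estimates of the ISB and the IV, which are compared in Table 1.

Table 1: The two derivations.

| Step | In [9] | Here |
|---|---|---|
| Expansion of $f$ | Infinite series for bias and variance | One Lagrange remainder, for the bias only |
| Separating $\mu$ from $f$ | Generalized mean value theorem on each cell | The substitution (11) |
| From sums to integrals | Four approximations, errors not bounded | Lemma 1, used twice |
| Bias for $\alpha>0$ and $\alpha=0$ | Two calculations | One calculation |

The Taylor remainder and the discretization need no separate estimates. Once the squared bias is written with two independent copies of $W$, the unknown Lagrange points are just evaluation points of a Riemann sum, and Lemma 1 does not depend on their exact location. Both ingredients have standard origins. Writing a squared mean with two independent copies is a common device. Bounding the error of a Riemann sum by a total variation is classical [7] and is familiar from the theory of histograms [3, 8]. Lemma 1 adapts this bound to a product of values at two nearby points.

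Several special cases and related estimators have been analyzed before. Freedman and Diaconis [3] proved the result for crisp histograms, with the $O(n^{-1})$ remainder, under an integrability condition on $f''$. As noted in [9], the triangular FH is equivalent to an estimator studied by Jones [5]. Loquin and Strauss [6] established consistency and an optimal bin width for histograms on fuzzy partitions, and Huang [4] derived the asymptotic bias and variance for wavelet projection kernels.

A more general approach is that of Blu and Unser [1], who also applied it to density estimation [2]. They express the approximation error, averaged over shifts relative to the grid, as a Fourier integral. A fixed grid then requires the estimate of a correction term. Our average over $U$ is related to theirs, but $U$ is the position of the evaluation point within its cell. Thus (13) and (16) are exact for the fixed grid, and neither Fourier analysis nor a correction term is needed.
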